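# Sharp Thresholds for Quality of Play Versus Depth of Search on Nau's Game Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nau proved that deeper minimax search leads to random play on all but finitely many of the trees T(r,s), in which a winning position has r correct moves and s incorrect ones. We ask when this is the fault of minimaxing, and when the deep evaluations carry too little information for any rule.

We keep Nau's model of independent evaluation errors, list the moves in random order, and allow any decision rule that reads the evaluations at depth d. We assume that an evaluation is informative but does not always reveal who is winning. Then <u>for each r there is a finite S(r) such that the best rule tends to random play exactly when s > S(r)</u>. We find S(r), with its leading constant, as r tends to infinity. If no evaluation is conclusive, then S(r) ~ r²χ²/ln(1+χ²), where χ² is the chi-square divergence between the evaluations of lost and won positions. Otherwise S(r) grows exponentially. For large r, and s any fixed fraction below the threshold, an explicit rule tends to perfect play.

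We also find the asymptotic threshold for rules that read evaluations at any depths beyond d. When no evaluation is conclusive, we extend the pathology results to irregular trees with large branching factors.

## INTRODUCTION

A player who looks ahead must turn many doubtful opinions about distant positions into one decision. If the decision gets worse as the search gets deeper, there are two possible explanations. The opinions may have been combined badly, or there may be no good way to combine them.

Nau [9, 10] proved that, for almost every evaluation function in his model, minimax play tends to random play on all but finitely many of the trees T(r,s). He later extended this pathology, under conditions on the evaluation function, to all trees of sufficiently high constant branching factor, and studied a probabilistic backing-up rule as a possible cure [11]. Pearl [13], Schrüfer [15], and Doerr and Lorenz [6] analyzed how minimaxing propagates errors. Nguyen and Ramanujan [12] found pathology in Monte-Carlo tree search. These results concern particular rules. Negative results for more general schemes were given by Althöfer [1] and, for trees with independent leaf values, by Althöfer and Leader [2].

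The closest result in probability theory is that of Janson and Mossel [8]. For an ergodic Markov chain on a b-ary tree whose second eigenvalue is less than $b^{-1/2}$ in modulus, they show that the root cannot be reconstructed from sufficiently noisy leaves. The analogous condition for T(r,s) is r² < r+s. Their theorem does not apply directly, since the labels of siblings in T(r,s) are dependent, and it does not locate the threshold for a given amount of noise.

This paper locates that threshold, asymptotically in r, for each fixed informative evaluation function in Nau's model that does not always reveal the winner. The main result is that <u>Nau's pathological trees divide into a region where every rule based on the deep evaluations tends to random play, and a region where some such rule tends to perfect play</u>. The band between these regions has relative width tending to zero as r grows. In the first region we thus strengthen Nau's conclusion from minimaxing to all such rules, and in the second we show that this cannot be done.

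Two ideas in the proofs come from elsewhere. The Gaussian recursion with likelihood-ratio scores is that of Deshpande and Montanari [5] for hidden cliques. It was developed for hidden communities by Hajek, Wu and Xu [7], and with side information by Saad and Nosratinia [14]. Treating the lowest levels directly and then applying a chi-square contraction, as we do for Theorem 2, follows Bhatnagar, Sly and Tetali [3] and [8]. The main additional tool is Lemma 2, which handles dependent siblings and evaluations that are far from uninformative.

## A MATHEMATICAL MODEL

Call a node *winning* if the player to move has a forced win, and *losing* otherwise. The winning nodes are Nau's critical nodes. Let r and s be positive integers, and put

$$b=r+s,\qquad \lambda=r^2/b .$$

In T(r,s) the root is winning. A winning node has r losing children and s winning children, and a losing node has b winning children. A decision at the root is correct if it selects a losing child.

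The children of each node are listed in an independent, uniformly random order. This prevents a rule from recognizing a correct move by its place in the list. It has no effect on minimaxing with random tie-breaking.

Each node v has one evaluation f(v) in {0,…,n}. The evaluations are independent once it is given which nodes are winning. If values are read from the viewpoint of the player to move, then Nau's probability vector P = (p(0),…,p(n)) gives the laws

$$w(i)=p(i)\ \text{ at winning nodes},\qquad \ell(i)=p(n-i)\ \text{ at losing nodes}.$$

A value i with w(i) = 0 is *conclusive*: it proves that the node is losing. Let

$$\kappa=\sum_{i:\,w(i)=0}\ell(i).$$

**We assume throughout that w ≠ ℓ and κ < 1.** If w = ℓ the evaluations are useless, and if κ = 1 they reveal every label. Nothing else is assumed, so P may be semiperfect in the sense of [9].

Let $\ell^\circ$ be ℓ conditioned on the value not being conclusive, and put

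$$K=\sum_{i:\,w(i)>0}\frac{\ell^\circ(i)^2}{w(i)},\qquad \theta=(1-\kappa)^r .$$

Then K ≥ 1. Write $\chi^2(L\|W)=\sum L^2/W-1$. If κ = 0, then by symmetry w and ℓ have the same support, and $\chi^2(\ell\|w)=\chi^2(w\|\ell)=K-1>0$.

A *level rule* of depth d chooses a move from the evaluations at depth d. A *tail rule* of depth d chooses a move from the evaluations at depths d,…,d+k, for any finite k. Rules may be randomized and may know r, s and P. Minimaxing and product propagation are level rules. Tail rules include adaptive searches that extend some lines farther than others.

A tree is *pathological* for a class of rules if the supremum of the probability of correct decision, over rules of depth d, tends to r/b as d → ∞. It is *solvable* if this supremum tends to 1.

What a rule sees at and below a node is described by a *pair* E = (W,L) of laws on a finite set, one for a winning node and one for a losing node. Let Δ(E) be their total variation distance. If each child has the pair E, then the list of observations from the children has the pair ΦE = (W′,L′), where

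$$L'(y)=\prod_{j=1}^b W(y_j),\qquad W'(y)=\binom br^{-1}\sum_{|J|=r}\ \prod_{j\in J}L(y_j)\prod_{j\notin J}W(y_j). \tag{1}$$

Taking products of pairs componentwise, put

$$E_0=F_0=(w,\ell),\qquad E_h=\Phi^hE_0,\qquad F_{k+1}=E_0\otimes\Phi F_k .$$

Each child of the root supplies $E_{d-1}$ to a level rule and $\Phi^{d-1}F_k$ to a tail rule.

A *test* for a pair flags some observations as losing. Its errors are α = L(not flagged) and β = W(flagged). The least possible value of α+β is 1−Δ.

**LEMMA 1.** (a) *If each child of the root supplies a pair with distance Δ, then the best probability q of correct decision satisfies*

$$\max\Big\{\frac rb+\frac{rs\,\Delta}{b(b-1)},\ 1-b(1-\Delta)\Big\}\le q\le \frac rb+r\Delta .$$

(b) *For fixed r, h and k, the distance $\Delta(\Phi^hF_k)$ is nonincreasing in s.*

PROOF. (a) Replace the r samples from L by samples from W. This changes any probability by at most rΔ and makes the observations independent of the correct moves, which gives the upper bound.

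For the lower bounds, use a best test. Choosing the first child if it is flagged, and the second otherwise, achieves the first bound. Choosing any flagged child achieves the second, since all b tests are right with probability at least 1−b(α+β).

(b) Say that one pair *simulates* another if a single randomized map carries the two laws of the first to those of the second. Simulation cannot increase Δ. It is preserved by Φ and by products with $E_0$. Inserting a fresh sample from W at a uniformly random position turns (1) for s into (1) for s+1. The claim follows by induction. ∎

Hence there is a threshold S(r), possibly 0 or ∞, such that T(r,s) is pathological for level rules if and only if s > S(r). Let R(r) be the largest R such that T(r,s) is solvable by level rules for every s ≤ R. Define $S^*(r)$ and $R^*(r)$ in the same way for tail rules. Clearly $R\le S\le S^*$ and $R^*\le S^*$.

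## A SHARP THRESHOLD

We begin with evaluation functions that are never conclusive. These include every P whose entries are all positive.

**THEOREM 1.** *Suppose κ = 0. Then S(r) is finite for every r, and as r → ∞,*

$$R(r)\sim S(r)\sim \frac{K-1}{\ln K}\,r^2 .$$

For example, a two-valued evaluation function that is wrong one time in ten has K = 73/9, and the threshold is about 3.40 r².

Nau's Theorem 2 makes minimaxing pathological for all large s, uniformly in r. Theorem 1 shows that for each r this is eventually true of every level rule, but that the uniformity in r is lost. His Theorem 3 makes minimaxing pathological for fixed s and large r. There Theorem 1 shows that another rule, given the same evaluations, plays perfectly in the limit.

Intuitively, a winning node differs from a losing node in only r of its b children. A divergence x at the children produces a nearly Gaussian signal of squared size λx at the parent, and so a divergence of about $e^{\lambda x}-1$. Starting from K−1, the iterates of this map tend to 0 if λ(K−1) < ln K, and to infinity if λ(K−1) > ln K. The proof must control this approximation at all depths at once.

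## MORE GENERAL RESULTS

If some values are conclusive, however rarely they occur, the order of the threshold changes. For c > 1 put

$$I(c)=-\int_0^1\ln(1-u/c)\,du=1+(c-1)\ln(1-1/c).$$

This function decreases strictly from 1 to 0.

**THEOREM 2.** *Suppose 0 < κ < 1. Put $a=-\ln(1-\kappa)$ and $c^*=\inf\{c>1: I(c)<a\}$. Then S(r) is finite for every r, and as r → ∞,*

$$R(r)\sim S(r)\sim c^*\,r\,(1-\kappa)^{-r}.$$

A player might hope to escape pathology by examining many levels of the tree. This moves the threshold but does not remove it.

**THEOREM 3.** *Suppose 0 ≤ κ < 1. Let $\lambda^*$ be the solution in (0,1) of*

$$\lambda^*e^{1-\lambda^*}=(1-\kappa)^r/K .$$

*Then $S^*(r)$ is finite for every r, and as r → ∞,*

$$R^*(r)\sim S^*(r)\sim r^2/\lambda^* .$$

If κ = 0, then $\lambda^*$ does not depend on r. In the example above, the threshold rises from about 3.40 r² to about 21.0 r². If κ > 0, then $S^*(r)\sim eKr^2(1-\kappa)^{-r}$, so the extra levels gain a factor of order r.

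Nau remarks that his proofs need a homogeneous tree. Our last result removes this restriction. Take any rooted tree in which each node v has a finite number $b_v$ of children, and prescribe integers $1\le r_v<b_v$. The root is winning. Each winning node v independently receives a uniformly random set of $r_v$ losing children, and all other nodes are winning. Pathology is defined as before, using the values of r and b at the root.

**THEOREM 4.** *Suppose κ = 0 and $0<\lambda_0<\ln K/(K-1)$. There is a $b_0$, depending only on K and $\lambda_0$, such that every such tree with*

$$b_v\ge b_0\quad\text{and}\quad r_v^2\le\lambda_0b_v\qquad\text{for all }v$$

*is pathological for level rules. If $\lambda_0<\lambda^*$, the same statement holds for tail rules.*

No upper bound on the branching factors is needed. By Theorems 1 and 3, neither constant can be increased.

## PROOFS OF PATHOLOGY

We use Bennett's inequality in the following form. If $V_1,\dots,V_N$ are independent, $V_j\le1$, and $\sum \mathbb E V_j^2\le v$, then for u > 0,

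$$\Pr\Big[\max_k\sum_{j\le k}(V_j-\mathbb EV_j)\ge u\Big]\le(1+u/v)^{-u/2}. \tag{2}$$

This follows from the exponential moment bound of [4, Theorem 2.9], Doob's maximal inequality, and the inequality $(1+z)\ln(1+z)-z\ge\frac z2\ln(1+z)$.

The chi-square divergence may be infinite, so we use a softened version. For 0 < t ≤ 1/2, put

$$m=(1-t)W+tL,\qquad X(W,L)=\chi^2(L\|m)=\sum L^2/m-1 .$$

Terms with m = 0 are omitted. The function X is continuous and jointly convex. For any law $\tilde W$ and any 0 < γ ≤ 1, it satisfies

$$\Delta(W,L)^2\le X(W,L)\le\chi^2(L\|W), \tag{3}$$

$$1+X(W,L)\le\gamma^{-1}\big(1+X(\tilde W,L)\big)\quad\text{if }W\ge\gamma\tilde W, \tag{4}$$

$$X(W,L)\le X(\tilde W,L)+t^{-2}\Delta(W,\tilde W), \tag{5}$$

$$1+X(w\otimes W,\ \ell^\circ\otimes L)\le K\big(1+X(W,L)\big). \tag{6}$$

In (3), the first inequality follows from Cauchy–Schwarz, which gives $X\ge4(1-t)^2\Delta^2$, and the second from convexity. For (4), compare denominators. For (5), note that the derivative of $L^2/m$ with respect to W lies in $[-t^{-2},0]$.

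For (6), put $z_i=\ell^\circ(i)/w(i)$. The left side is

$$\sum_y L(y)^2\sum_i\ell^\circ(i)\,\frac{z_i}{(1-t)W(y)+tz_iL(y)} .$$

The fraction is concave in $z_i$, and $\sum_i\ell^\circ(i)z_i=K\ge1$. By Jensen's inequality the inner sum is at most K/m(y).

The next lemma reveals the children of a winning node one at a time. It shows that, outside a rare event, the next child is never much more likely than r/b to be losing. The children may have different pairs, with (1) modified in the obvious way.

**LEMMA 2.** *Suppose 0 < η ≤ 1/8, ηb ≥ 8, and $t=r/((1-4\eta)b)\le\eta$. Put τ = t/(1−t). Let the children have pairs $(W_j,L_j)$ of strictly positive laws with $X(W_j,L_j)\le x$, where 0 < τx ≤ η. Then there are a set B and a law $\tilde W$, equal to W′ outside B, such that*

$$1+\chi^2(L'\|\tilde W)\le e^{b\tau^2x},\qquad W'(B)\le\rho^2,\qquad L'(B)\le\rho^2,$$

*where*

$$\rho=\min\Big\{1,\ \frac{2x}{\eta}\exp\Big(-\frac{\eta^2b}{32(1+x)}\Big)\Big\}.$$

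PROOF. Under W′, let J be the set of losing children, and put $\pi_k=\Pr[k\in J\mid y_1,\dots,y_{k-1}]$. Given the preceding observations, $y_k$ has the law $(1-\pi_k)W_k+\pi_kL_k$. Define $\tilde W$ by the same sequential procedure, with the function $\pi_k$ replaced by $\min(\pi_k,t)$. Let B be the set of sequences for which some $\pi_k$ exceeds t. Then $\tilde W=W'$ outside B.

Write $m_k=(1-t)W_k+tL_k$, so that $W_k-m_k=-\tau(L_k-m_k)$. The function

$$\pi\mapsto\chi^2\big(W_k\,\|\,(1-\pi)W_k+\pi L_k\big)$$

is nonnegative, convex and zero at 0, hence nondecreasing. At π = t it equals $\tau^2X(W_k,L_k)$. Summing $L'^2/\tilde W$ over $y_b$, then over $y_{b-1}$, and so on, gives

$$1+\chi^2(L'\|\tilde W)\le(1+\tau^2x)^b\le e^{b\tau^2x}.$$

It remains to bound the probability of B. Fix k and $y_1,\dots,y_{k-1}$. Put $z_j=L_j(y_j)/W_j(y_j)$ for j < k, and $z_j=1$ for j ≥ k. The conditional law of J is proportional to $\prod_{j\in J}z_j$. Let $\varphi_j$ be the conditional probability that j ∈ J. Then $\sum_j\varphi_j=r$ and $\varphi_k=\pi_k$.

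Let $\sigma_i$ be the elementary symmetric polynomials in all the z's, and let $\hat\sigma_i$ be those with $z_j$ omitted, taking $\hat\sigma_{-1}=0$. Since $z_k=1$, we have $\pi_k\le\sigma_{r-1}/\sigma_r$. Newton's inequality $\hat\sigma_{r-2}\hat\sigma_r\le\hat\sigma_{r-1}^2$ now gives

$$\pi_k\le\frac{\sigma_{r-1}}{\sigma_r}=\frac{\hat\sigma_{r-1}+z_j\hat\sigma_{r-2}}{\hat\sigma_r+z_j\hat\sigma_{r-1}}\le\frac{\hat\sigma_{r-1}}{\hat\sigma_r}.$$

If $\pi_k>t$, it follows that for every j,

$$\varphi_j=\frac{z_j\hat\sigma_{r-1}}{\hat\sigma_r+z_j\hat\sigma_{r-1}}\ge\frac{tz_j}{1+tz_j}\ge t(1-t)\,\frac{z_j}{1-t+tz_j}.$$

The last fraction is $L_j(y_j)/m_j(y_j)$ for j < k, and 1 for j ≥ k. Put $V_j=1-L_j(y_j)/m_j(y_j)$, so that $V_j\le 1$. Summing over j shows that $\pi_k>t$ implies

$$\sum_{j<k}V_j\ \ge\ b-\frac r{t(1-t)}\ \ge\ b-\frac{1-4\eta}{1-\eta}\,b\ \ge\ 3\eta b .$$

When $y_j$ has the law $W_j$, the relations $W_j-m_j=-\tau(L_j-m_j)$ and $W_j\le2m_j$ give

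$$\mathbb EV_j=\tau X(W_j,L_j)\le\eta,\qquad \mathbb EV_j^2\le2x .$$

Under W′, condition on J and discard the terms with j ∈ J. They total at most r ≤ ηb. On B, some partial sum of the remaining independent terms therefore exceeds its mean by at least ηb. Under L′ the same holds with nothing discarded. By (2), both probabilities of B are at most $(1+\eta/(2x))^{-\eta b/2}$.

Since ηb ≥ 8, the square root of this bound is at most

$$\frac{2x}\eta\Big(1+\frac{\eta}{2(1+x)}\Big)^{-\eta b/8}.$$

The inequality ln(1+z) ≥ z/2, valid for 0 ≤ z ≤ 1, finishes the proof. ∎

**LEMMA 3.** *For each δ > 0 there are η, ε > 0 with the following property. Define X using $t=r/((1-4\eta)b)$, and put λ′ = (1+δ)λ. Suppose that x > 0 and*

$$(1+x)(r+\ln b)\le\varepsilon b. \tag{7}$$

*If $L\ge\gamma L^\circ$ for some law $L^\circ$ and some 0 < γ ≤ 1, and if $X(W,L^\circ)\le x$, then*

$$1+X(\Phi(W,L))\le\gamma^{-r}e^{\lambda'x}.$$

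PROOF. The first law of Φ(W,L) is at least $\gamma^r$ times the first law of $\Phi(W,L^\circ)$, and their second laws agree. By (4), we may assume γ = 1 and $L=L^\circ$. We may also assume that W and L are strictly positive: mixing both with a little of the uniform law preserves the hypothesis by convexity, and the conclusion passes to the limit.

Choose η ≤ 1/8 with $(1-4\eta)^{-2}(1-\eta)^{-2}\le1+\delta/2$. If ε ≤ η/8, then (7) implies the hypotheses of Lemma 2, and $b\tau^2\le(1+\delta/2)\lambda$. Also $\Delta(W',\tilde W)\le W'(B)\le\rho$ and $t^{-2}\le b^2$. By (3), (5) and (7),

$$1+X(W',L')\le e^{(1+\delta/2)\lambda x}+\frac{2x}\eta\,b^{\,2-\eta^2/(32\varepsilon)} .$$

Since b ≥ 1/ε, a sufficiently small ε makes the last term at most δx/(2b), which is at most δλx/2. The right side is then at most $e^{\lambda'x}$. ∎

Lemma 3 gives a criterion for decay. Suppose that M > 0, that (7) holds for x = M, and that $e^{\lambda'M}<1+M$. Put $\omega=(e^{\lambda'M}-1)/M<1$. By convexity, $e^{\lambda'x}-1\le\omega x$ on [0,M]. Therefore

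$$X(E)\le M\quad\text{implies}\quad\Delta(\Phi^hE)^2\le X(\Phi^hE)\le\omega^hM\quad\text{for all }h. \tag{8}$$

By Lemma 1(b), it suffices to exhibit one suitable b for each r in the next three proofs.

PROOF OF THE UPPER BOUND IN THEOREM 1. Fix δ > 0, and take M = K−1 and $b=\lceil(1+2\delta)r^2(K-1)/\ln K\rceil$. Then $X(E_0)\le M$ by (3), and $e^{\lambda'M}<K=1+M$. Condition (7) holds for large r. So (8) and Lemma 1 give pathology. Since δ is arbitrary, the bound follows. ∎

PROOF OF THE UPPER BOUND IN THEOREM 3, AND OF FINITENESS. Fix δ > 0 and put $M=1/\lambda^*-1$. Suppose that

$$\lambda'\le\lambda^*\qquad\text{and}\qquad r+\ln b\le\varepsilon\lambda^*b . \tag{9}$$

The second condition is (7) for x = M.

Put $G_k=\Phi F_k$, and let $G_{-1}$ be the pair on a one-point set, so that $F_k=E_0\otimes G_{k-1}$. We claim that

$$1+X(G_k)\le\frac1{K\lambda^*}=\frac{e^{1-\lambda^*}}\theta\qquad\text{for all }k\ge-1 .$$

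This is clear for k = −1. Suppose it holds for $G_{k-1}=(W,L)$. By (6), $X(w\otimes W,\ell^\circ\otimes L)\le M$. Since $\ell\otimes L\ge(1-\kappa)\,\ell^\circ\otimes L$, Lemma 3 gives

$$1+X(G_k)\le\theta^{-1}e^{\lambda^*M}=\theta^{-1}e^{1-\lambda^*},$$

which proves the claim.

In particular $X(G_k)\le M$. Since θ/K < 1, we also have

$$e^{\lambda'M}\le e^{1-\lambda^*}=\frac{\theta}{K\lambda^*}<1+M .$$

By (8), $\Delta(\Phi^hG_k)\to0$ uniformly in k. Thus the tree is pathological for tail rules.

For fixed r, (9) holds for all large b. Hence $S(r)\le S^*(r)<\infty$, as asserted in Theorems 1–3. For large r, (9) holds with $b=\lceil(1+\delta)r^2/\lambda^*\rceil$, because $\lambda^*b\ge r^2$ and because $\lambda^*\ge\theta/(eK)$ gives ln b = O(r). ∎

PROOF OF THE UPPER BOUND IN THEOREM 2. Fix $c>c^*$, take $b=\lceil cr/\theta\rceil$, and let r → ∞. Then $\theta=e^{-ar}$ and $\lambda=O(re^{-ar})$. We use Lemma 3 with δ = 1, and write $E_h=(W_h,L_h)$. Since I(c) < a, we can fix ζ > 0 and 0 < a′ < a such that (1−ζ)c > 1 and

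$$\ln(1-\zeta)+\int_0^1\ln(1-\zeta-u/c)\,du>-a' . \tag{10}$$

*First level.* Write $\Phi(w,\ell^\circ)=(W^\circ,L_1)$. Lemma 3 with x = K, together with (3), gives $\Delta(W^\circ,L_1)\to0$. The law $W^\circ$ is carried by the support of $L_1$, and on that support $W_1=\theta W^\circ$.

Let H be the part of this support where $L_1\ge(1-\zeta)W^\circ$. Then $1-W^\circ(H)\le\Delta(W^\circ,L_1)/\zeta$. Thus

$$W_1(H)=(1-o(1))\theta,\qquad L_1\ge(1-\zeta)\theta^{-1}W_1\ \text{ on }H .$$

*Second level.* Under $L_2=W_1^{\otimes b}$, the number N of coordinates in H is binomial with mean (c+o(1))r. So N ≥ (1−ζ)cr with probability tending to 1. On this event, keep only those terms of (1) in which all coordinates indexed by J lie in H. For large r this gives

$$\frac{W_2}{L_2}\ge\frac{\binom Nr}{\binom br}\Big(\frac{1-\zeta}\theta\Big)^r\ge\prod_{j=0}^{r-1}\frac{(1-\zeta)\big((1-\zeta)cr-j\big)}{b\theta}\ge e^{-a'r}.$$

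The last step holds because the logarithm of the product, divided by r, tends to the left side of (10).

*Third level.* Let $L^\circ$ be $L_2$ conditioned on this event, and let γ be the probability of the event. Then γ → 1 and $L_2\ge\gamma L^\circ$. For large r we have $L^\circ\le2e^{a'r}W_2$, and hence $X(W_2,L^\circ)\le2e^{a'r}$. Since a′ < a, condition (7) holds for this value of x, and Lemma 3 gives

$$1+X(E_3)\le\gamma^{-r}\exp\big(4\lambda e^{a'r}\big)=e^{o(r)} .$$

Finally take $M=e^{ar/2}$. Then λ′M → 0, and for large r we have both $X(E_3)\le M$ and (7). So (8) gives pathology. ∎

PROOF OF THEOREM 4. Let Y(W,L) be the larger of $\chi^2(L\|W)$ and $\chi^2(W\|L)$. Fix M, δ > 0 and put $\lambda'=(1+\delta)\lambda_0$. We claim that, for sufficiently large $b_0$, the following holds at every node: if the pairs of all its children have Y ≤ x, where 0 < x ≤ M, then

$$1+Y(W',L')\le e^{\lambda'x}. \tag{11}$$

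Write r and b for $r_v$ and $b_v$, and note that $r\le\sqrt b$ because $\lambda_0<1$. Restrict each pair to its common support. Put $z_j=L_j(y_j)/W_j(y_j)$ and U = W′/L′. Then U is the average of $\prod_{j\in J}z_j$ over the r-sets J. Under L′ the $z_j$ are independent, with mean 1.

For independent uniform r-sets J and J′,

$$1+\chi^2(W'\|L')=\mathbb E_{L'}U^2\le\mathbb E(1+x)^{|J\cap J'|}\le(1+rx/b)^r\le e^{\lambda_0x}.$$

The second inequality follows by expanding over the subsets of J, since a given i-set lies in J′ with probability at most $(r/b)^i$.

For the other divergence, the inequality of arithmetic and geometric means gives $U\ge\prod_jz_j^{r/b}$. Since 2r ≤ b and $\mathbb E_{L'}z_j^{-1}\le1+x$, Jensen's inequality gives $\mathbb E_{L'}U^{-2}\le(1+x)^{2r}$.

Choose η as in Lemma 3. By (3), Lemma 2 applies when $b_0$ is large. Split the sum $\sum L'^2/W'$ according to B, and use Cauchy–Schwarz on B. This gives

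$$1+\chi^2(L'\|W')\le e^{(1+\delta/2)\lambda_0x}+(1+M)^{\sqrt b}\rho .$$

For large $b_0$ the last term is at most $\delta\lambda_0x/2$, uniformly in x ≤ M. This proves (11).

As in (8), it follows that if $e^{\lambda'M}<1+M$, then a bound Y ≤ M on one level of the tree contracts geometrically on the levels above it. For level rules, take M = K−1 and δ so small that λ′M < ln K.

For tail rules, take $M=1/\lambda^*-1$ and δ so small that $\lambda'\le\lambda^*$. Adjoining a node's own evaluation multiplies 1+Y by K. Since $Ke^{\lambda'M}\le1+M$, the bound Y ≤ M holds on every level that is read. Since K > 1, it contracts above depth d.

In both cases the upper bound of Lemma 1(a), with the largest Δ among the children of the root, finishes the proof. ∎

## PROOFS OF CORRECT PLAY

We now construct rules that succeed below the thresholds. Each builds a very accurate test near the bottom of the search, and then minimaxes the outcomes of that test.

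**LEMMA 4.** *Let r ≥ 2. Suppose E has a test with α ≤ γ and bβ ≤ γ, where $b\gamma^{r-1}<1$. Then $\Delta(\Phi^hE)\to1$ as h → ∞.*

PROOF. Flag a node if and only if none of its children is flagged. The new errors satisfy α′ ≤ bβ and $\beta'\le\alpha^r$. One step therefore preserves the bound γ on max(α,bβ), and two steps replace it by $b\gamma^r$. These bounds tend to 0. ∎

By Lemma 1, once we have Δ → 1 for one value of s, the tree is solvable for that value and for all smaller ones. In each proof below, s = b−r is asymptotic to b.

PROOF OF THE LOWER BOUND IN THEOREM 2. Call a node *open* if none of its children has a conclusive value. A losing node is always open. A winning node is open with probability θ.

Fix $0<c<c^*$ with c ≠ 1, take $b=\lfloor cr/\theta\rfloor$, and let ζ > 0 be small. Flag a node two levels above the evaluations if at most (c+ζ)r of its children are open.

At a losing node, the number of open children is Bin(b,θ), so α → 0. At a winning node it is r + Bin(s,θ), where sθ = (c+o(1))r. If c < 1, then β = 0 for small ζ.

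If c > 1, then I(c) > a. Chernoff's bound says that a binomial variable of mean μ is at most k with probability at most $e^{-\mu}(e\mu/k)^k$, for 0 < k ≤ μ. Hence

$$\ln\beta\le-r\Big[1-\zeta+(c-1+\zeta)\ln\frac{c-1+\zeta}c\Big]+o(r).$$

The bracket tends to I(c) as ζ → 0. So bβ → 0 for small ζ.

In either case γ = max(α,bβ) tends to 0. Since ln b = O(r), we have $b\gamma^{r-1}<1$ for large r, and Lemma 4 applies to $E_2$. ∎

PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 3. Fix Λ > 0, take $b=\lfloor r^2/(\Lambda\theta)\rfloor$, and let r → ∞. Let $\theta_\infty$ be the limit of θ, which is 1 if κ = 0 and 0 otherwise.

A *score of strength* x ≥ 0 is a real statistic Z, defined for each r, whose law tends to N(0,1) at an open winning node and to $N(\sqrt x,1)$ at a losing node. It may be randomized. It must use only evaluations of proper descendants, down to a number of levels independent of r. An independent normal variable is a score of strength 0.

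*Step 1: one score gives another.* Given a score of strength x, put

$$\nu_0=w\otimes N(0,1),\qquad \nu_1=\ell^\circ\otimes N(\sqrt x,1).$$

Let g(i,z) be bounded, and continuous in z. At each node form the sum

$$Q=\sum_{\text{children }u}\mathbf 1\{u\text{ is open}\}\ g\big(f(u),Z(u)\big).$$

Given the label of u, the value f(u) is independent of Z(u) and of whether u is open. At a losing node, Q is thus a sum of b independent, uniformly bounded terms. Its variance is

$$b\theta\big(\nu_0(g^2)-\theta_\infty\nu_0(g)^2+o(1)\big).$$

At an open winning node, condition on the set of losing children. The terms remain independent, and r of them are replaced by terms with mean $\nu_1(g)+o(1)$. The mean of Q increases by

$$r\big(\nu_1(g)-\theta_\infty\nu_0(g)+o(1)\big),$$

and its variance changes by O(r).

Suppose $\nu_0(g^2)>\theta_\infty\nu_0(g)^2$. Since $b\theta\sim r^2/\Lambda$, Lindeberg's central limit theorem applies in both cases. An affine function of Q is therefore a score of strength

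$$\Lambda\,\frac{\big(\nu_1(g)-\theta_\infty\nu_0(g)\big)^2}{\nu_0(g^2)-\theta_\infty\nu_0(g)^2}.$$

Take g to be the likelihood ratio $(\ell^\circ(i)/w(i))\,e^{\sqrt x\,z-x/2}$, truncated at a large constant, and zero where w(i) = 0. As the truncation is removed, $\nu_0(g)\to1$, while $\nu_1(g)$ and $\nu_0(g^2)$ tend to $Ke^x>\theta_\infty$. We obtain strengths arbitrarily close to

$$\psi(x)=\Lambda(Ke^x-\theta_\infty).$$

By continuity, each iterate of ψ starting from 0 is a limit of attainable strengths.

*Step 2: the strengths are unbounded.* Minimizing over all real x gives

$$\psi(x)-x\ge1-\Lambda\theta_\infty+\ln(\Lambda K).$$

If κ = 0, the right side is positive for $\lambda^*<\Lambda<1$. If κ > 0, it is positive for Λ > 1/(eK), and $\lambda^*/\theta\to1/(eK)$. These are the values of Λ needed for Theorem 3.

For Theorem 1 we may read only one level. Here κ = 0, so every node is open. Take Λ > ln K/(K−1). At the first step use g = ℓ(i)/w(i), which gives the strength $x_1=\Lambda(K-1)>\ln K$. At all later steps omit the factor ℓ(i)/w(i) from g, so that no further evaluations are read. The calculation of Step 1 then gives the map $x\mapsto\Lambda(e^x-1)$. The ratio $\Lambda(e^x-1)/x$ is increasing and exceeds 1 at $x_1$, so the iterates again tend to infinity.

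*Step 3: counting makes the errors vanish.* Consider tests that flag only open nodes and use only proper descendants. Say that such a test has *error at most* ξ if it misses a losing node with probability at most ξ, and flags an open winning node with conditional probability at most ξ. For any fixed ξ > 0, cutting a strong enough score at $\sqrt x/2$ gives such a test for all large r.

Suppose ξ ≤ 1/4, and let N count the flagged children of a node. The mean of N at an open winning node exceeds its mean at a losing node by at least r(1−2ξ) ≥ r/2. Flag the node if it is open and N is below the midpoint of these means.

Either error now requires a deviation of at least r/4. Apply (2) to the indicators that a child is misclassified, taken with the appropriate signs. Their second moments total at most (bθ+r)ξ, which is at most 2bθξ for large r. For r ≥ 16, Bernoulli's inequality then bounds the new error by

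$$\Big(1+\frac r{8b\theta\xi}\Big)^{-r/8}\le\Big(1+\frac{r^2}{128\,b\theta\xi}\Big)^{-2}\le\Big(\frac{128}\Lambda\Big)^2\xi^2 .$$

Start with ξ smaller than both 1/4 and $\frac12(\Lambda/128)^2$, and fix any sufficiently large r. Each counting step at least halves the error bound. After finitely many steps we have a test satisfying the hypothesis of Lemma 4. It is a test for some $E_k$ in the case of Theorem 1, and for some $F_k$ in the case of Theorem 3. The tree is therefore solvable. Letting Λ decrease to its critical value completes both proofs. ∎

## DISCUSSION

These results separate two causes of pathology. Suppose no evaluation is conclusive and the branching factor b is large. If a winning position has many more than √b correct moves, then the deep evaluations identify a correct move with probability tending to 1, and any pathology is due to the way they are combined. It is enough to change the backing-up rule on a number of bottom levels that does not depend on the search depth. If a winning position has many fewer than √b correct moves, then no way of combining the deep evaluations can help.

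A player who also keeps the shallow evaluations can always fall back on them, so the best such player is never harmed by looking farther. This is why pathology has been defined for rules which, like minimaxing, rely on the deep evaluations alone.

The formulas for the thresholds are asymptotic. We have not determined S(r) for small r, nor the quality of play in the narrow band between R(r) and S(r). The independence of the evaluation errors is also essential to our proofs. How the thresholds move when related positions have correlated errors remains open.
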